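# The Competition Complexity of Prophet Inequalities under Linear Independence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many copies of each buyer an online algorithm needs in order to collect a $1-\varepsilon$ fraction of the expected offline optimum of one copy, when several feasibility constraints hold at once. In our markets every alternative occupies a subspace of dimension at most $d$ in a common vector space. The chosen subspaces must be independent, and one knapsack constraint must hold as well. This covers intersections of $d$ matroids representable over a common field, linear matroid parity, and matching with edge arrivals.

For independent buyers with known distributions, we show that $\lceil(2d+18)/\varepsilon\rceil^{11d+24}$ copies suffice, whatever the size of the market and in every arrival order fixed in advance. The algorithm is not claimed to run in polynomial time. For $d\ge3$, the exponent of $1/\varepsilon$ must be linear in $d$.

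Representability is essential for a polynomial bound: an intersection of three arbitrary matroids can require $2^{\Omega(1/\varepsilon)}$ copies. For matroid parity in arbitrary matroids, and for two knapsack constraints, no bounded number of copies guarantees more than $3/4$ of the optimum.

## 1 Introduction

An online algorithm can make up for not seeing the future by knowing the distribution of its input, or by having more resources than its benchmark. Brustle, Correa, Dütting, Ezra, Feldman and Verdugo [6] study these two advantages together. Their algorithm meets $k$ independent copies of every buyer, and it competes with a prophet who meets one copy but sees all values in advance. The least $k$ that secures a $1-\varepsilon$ fraction of the prophet's value is the *$(1-\varepsilon)$-competition complexity*. They prove that it is $\Theta(\log\log(1/\varepsilon))$ for one item and $O(\log(1/\varepsilon))$ for XOS auctions. They also formulate the question for general feasibility constraints, naming matroids and matchings as next cases.

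In general, it is not clear that the answer is independent of the size of the market. Suppose that $2N$ buyers form $N$ pairs of twins, and two buyers can be served together only if they are twins. Each buyer has value $1$ with probability $N^{-1/2}$, and value $0$ otherwise. With constant probability the prophet finds two valuable twins. An online algorithm must accept one of them first, and it needs about $\sqrt N$ copies to have a constant chance of meeting the other. Here the prophet profits from a coincidence, and bounded competition does not replace foresight.

The exponentially many solutions of a matroid intersection problem leave much room for coincidences. We show that linear algebra prevents the prophet from gaining much from them.

### 1.1 The Model

Each buyer has finitely many alternatives and a random value for each. Different buyers are independent, while the values of one buyer may be arbitrarily correlated. In a *$d$-linear* constraint, each alternative has a size and a subspace of dimension at most $d$. An allocation is feasible if its total size is at most one and its subspaces are independent.

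The algorithm knows the distributions. The copies arrive in an order that is fixed in advance but unknown to it, and it may serve at most one copy of each buyer. The block order of [6], in which the whole instance is repeated $k$ times, is a special case.

### 1.2 Our Contribution

Our main result is that a bounded amount of competition suffices in every such market.

**Main Result 1 (Theorem 1, Proposition 1):** For fixed $d$, the $(1-\varepsilon)$-competition complexity of $d$-linear constraints is $O(\varepsilon^{-(11d+24)})$. For fixed $d\ge 3$ it is $\Omega(\varepsilon^{-(d-1)/2})$.

The upper bound does not depend on the number of buyers, the rank, the field or the distributions. It applies to a single knapsack, and to each of the following, with or without an additional knapsack:

- intersections of $d$ matroids representable over a common field, such as any mix of partition, laminar, graphic and transversal matroids;
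- linear matroid parity;
- matching in general graphs with edge arrivals, a setting raised in [6];
- auctions with arbitrary supplies, in which each buyer may receive at most $d$ units in total and has an arbitrary valuation.

With one copy, even $d$ partition matroids can limit every online algorithm to an $O(\log d/d)$ fraction of the optimum [17]. Moreover, the usual linear relaxation for three matroids has a constant integrality gap. So our guarantee cannot be obtained by comparing the algorithm with that relaxation.

The classic prophet inequalities for matroid intersection [15, 20] treat all matroids alike. Competition complexity does not.

**Main Result 2 (Theorem 2):** The $(1-\varepsilon)$-competition complexity of intersections of three arbitrary matroids is at least $2^{\Omega(1/\varepsilon)}$, even for values in $\{0,1\}$.

Together, the two results give an exponential gap between matroids representable over a common field and general matroids.

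### 1.3 Our Techniques

The algorithm imitates a random offline solution. This is possible if the rest of the solution never makes a buyer's type much more likely than it was a priori (Lemma 1). In the twin example the condition fails, since one twin gives away the other.

We show that a nearly optimal solution with *consistent tie-breaking* gives little away. Fix the input, and add a few buyers who then enter the solution. There may be very many ways to choose these buyers. By the skew set-pair inequality for subspaces, however, there are few possibilities for the remainder of the solution (Lemma 3). A union bound over these remainders shows that, if a small random part of the solution is hidden, almost none of it can be predicted from the visible part (Lemma 4).

Values on many scales are an obstacle, because a large number of cheap buyers could encode the identity of an expensive one. We therefore impose independence only between adjacent scales. We then restore feasibility in a way that preserves unpredictability (Lemma 5).

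For the lower bound, we construct three matroids of rank $O(\log N)$ that can test whether two out of $2N$ buyers are twins.

### 1.4 Extensions

Two natural extensions of Theorem 1 fail completely. For $\varepsilon<1/4$, the competition complexity is unbounded for two knapsack constraints, and for matroid parity in arbitrary matroids (Proposition 2).

We leave open whether it is finite for intersections of a fixed number of arbitrary matroids. We also do not determine the best constant in the exponent of Theorem 1, and we do not address running time.

### 1.5 Related Work

Competition complexity goes back to Bulow and Klemperer [8] and Eden et al. [11]. Brustle et al. [7] introduced it to prophet inequalities with identical distributions. The closest work to ours is [6]. Later papers treat single-choice problems with correlated values [13], random arrivals [14] and cost minimization [2].

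With one copy, $O(d)$-competitive algorithms are known for $d$ matroids [15, 20], and Fotakis, Platanos and Tolias [17] give a nearly matching lower bound. Constant factors are known for knapsack [10, 15] and for matching with edge arrivals [12, 18].

Several of our tools come from elsewhere. The condition in Lemma 1 is an approximate form of the implementability condition for stationary contention resolution, due to Aminian, Niazadeh and Nuti [1]. The set-pair inequality of Lovász [21] underlies representative families in parameterized algorithms [16, 22], and our union bound is in the style of sample-compression arguments in learning theory. The twin example is a small case of a construction of Babaioff, Immorlica and Kleinberg [4]. Our matroids follow the idea of Balcan and Harvey [5] of enforcing rank constraints only in a range where they cannot conflict. Doron-Arad, Kulik and Shachnai [9] use paving matroids to prove lower bounds for three-matroid intersection, and Huang et al. [19] study kernels for matroid intersection beyond the representable case.

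### 1.6 Organization

Section 2 gives the definitions. Section 3 proves the upper bound, and Section 4 proves the exponential lower bound. Section 5 contains the remaining lower bounds.

## 2 Preliminaries

**The Allocation Problem.** There are $n$ buyers. Buyer $i$ has her own finite set of alternatives, and she draws a vector of nonnegative values for them from a known distribution, independently of the other buyers. A *constraint* is a downward-closed family of feasible sets of alternatives, each with at most one alternative per buyer. We write $\mathrm{OPT}$ for the expected maximum total value of a feasible set, and we assume $0<\mathrm{OPT}<\infty$. When each buyer has one alternative, we identify the two.

**The Competition Complexity Benchmark.** The online algorithm meets $k$ independent copies of every buyer, in an order fixed before any randomness is drawn. At each arrival it learns which buyer is being copied and sees the copy's values. It may then irrevocably assign an alternative. It may serve at most one copy of each buyer, and the assigned alternatives must form a feasible set.

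**Definition 1.** The *$(1-\varepsilon)$-competition complexity* of a class of constraints is the least $k$ such that, for every instance in the class, some online algorithm with $k$ copies has expected value at least $(1-\varepsilon)\mathrm{OPT}$ in every order.

Our lower bounds hold for each order separately. All our results therefore also hold for the block order.

**Linear Constraints.** Subspaces are *independent* if their sum is direct.

**Definition 2.** A constraint is *$d$-linear* if each alternative has a size in $[0,1]$ and a subspace of dimension at most $d$ in one common vector space, such that a set with at most one alternative per buyer is feasible exactly when its total size is at most $1$ and its subspaces are independent.

Knapsack is the case $d=0$. Linear matroid parity is the case $d=2$ with zero sizes, and matching is the special case in which an edge spans the unit vectors of its endpoints.

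For $d$ matroids over a common field, delete the loops and take the direct sum of the $d$ representing spaces. Each element gets the span of its $d$ vectors.

An item with $b$ units is modeled by a copy of $\mathbb R^b$. An alternative that uses $c\le b$ units gets $c$ vectors $(1,x,\dots,x^{b-1})$ in that copy, with no parameter $x$ ever used twice.

**The Set-Pair Inequality.** We use the following theorem of Lovász [21], in its skew form; see [3, Chapter 6]. It is usually stated with exact dimensions, and padding with new coordinates gives the version below.

**Fact 1.** *Let $U_1,\dots,U_N$ and $W_1,\dots,W_N$ be subspaces of a vector space over any field, with $\dim U_h\le r$ and $\dim W_h\le s$. If $U_h\cap W_h=\{0\}$ for all $h$, and $U_h\cap W_g\ne\{0\}$ for all $g<h$, then $N\le\binom{r+s}{r}$.*

We write $B+o$ for $B\cup\{o\}$ and $B-o$ for $B\setminus\{o\}$.

## 3 Linear Constraints

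This section proves our main theorem.

**Theorem 1.** *Let $d\ge0$ be an integer, let $\varepsilon\in(0,1)$, and let $L=\lceil(2d+18)/\varepsilon\rceil$. The $(1-\varepsilon)$-competition complexity of $d$-linear constraints is at most $L^{11d+24}$.*

Section 3.1 reduces the theorem to the construction of a suitable random feasible set. Sections 3.2–3.4 construct this set, and Section 3.5 completes the proof. We start with some normalizations.

Add a new coordinate for each buyer, and adjoin its unit vector to all of her subspaces. Every subspace is now nonzero and has dimension at most $D=d+1$. Independence alone now implies that each buyer gets at most one alternative.

Scale the values so that $\mathrm{OPT}=1$, and round them as follows. Values that are at least $L^2$, or less than $1/(nL)$, become zero. Every other value lies in $[L^j,L^{j+1})$ for an integer $j\le1$, called its *class*, and is rounded down to a multiple of $L^{j-1}$.

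Let $\mathrm{OPT}_0$ be the prophet's expected rounded value. Let $M_i$ be the largest original value of buyer $i$, and put $\Lambda=\sum_i\mathbb E[M_i\mathbf 1\{M_i\ge L^2\}]$. Large values contribute at most $\Lambda$ to $\mathrm{OPT}$, small values contribute at most $1/L$, and the others lose at most a $1/L$ fraction in rounding. Hence

$$\mathrm{OPT}_0+\Lambda\ge1-2/L.\tag{1}$$

We work with three finite sets of objects.

- A *type* $\theta$ is a buyer together with a rounded value vector that she draws with probability $p_\theta>0$.
- An *option* $o$ is a type together with an alternative of positive rounded value $v(o)$. It inherits the size and subspace of the alternative, and the class of its value.
- A *ticket* is a pair $\tau=(\theta,j)$ such that $\theta$ has an option of class $j$. We put $p_\tau=p_\theta$, and we write $\tau(o)$ for the ticket of $o$.

For a set $U$ of options, $v(U)$ is its total value, $U_j$ is its part in class $j$, and $\tau(U)$ is its set of tickets.

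### 3.1 Reduction to Insertable Plans

A *plan* is a random pair $(Q,Q^\circ)$ of sets of options with $Q^\circ\subseteq Q$. We intend to collect only the value of $Q^\circ$. The plan is *$\kappa$-insertable* if, for every set $B$ of options and every ticket $\tau$,

$$\sum_{o\notin B:\ \tau(o)=\tau}\Pr[Q=B+o,\ o\in Q^\circ]\ \le\ \kappa\,p_\tau\Pr[Q=B].\tag{2}$$

**Lemma 1.** *Let $(Q,Q^\circ)$ be a $\kappa$-insertable plan in which $Q$ is always feasible. With $k\ge3\kappa$ copies, some online algorithm has expected value at least $(1-2/L)\,\mathbb E[v(Q^\circ)]$ in every order.*

*Proof.* Consider the following experiment. Draw $(Q,Q^\circ)$, and independently draw a uniform number $c_i\in[k]$ for each buyer $i$. If $Q$ contains an option of buyer $i$, use it as the *label* of the $c_i$-th arriving copy of $i$. Label all other copies $\bot$. The algorithm will generate labels with this joint distribution, one arrival at a time.

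Suppose that the $c$-th copy of $i$ arrives. Let $\xi$ denote its label, and let $h$ be the event that the earlier labels are the ones generated so far. Define, in the experiment,

$$\mu(o)=\Pr[\xi=o,\ o\in Q^\circ\mid h].$$

Let $B$ contain no option of $i$, and let $o$ be an option of $i$. The earlier labels have the same distribution given $Q=B+o$, $o\in Q^\circ$ and $c_i=c$ as they have given $Q=B$. So (2) gives, for every ticket $\tau$ of $i$,

$$\Pr[h]\sum_{o:\,\tau(o)=\tau}\mu(o)\le\frac{\kappa p_\tau}{k}\sum_B\Pr[Q=B]\Pr[h\mid Q=B]\le\frac{p_\tau}{3}\Pr[h].\tag{3}$$

For each type $\theta$ of $i$, distribute a budget of $p_\theta$ among its options in order of decreasing value. Option $o$ receives $\mu'(o)$, the minimum of $\mu(o)$ and the remaining budget.

Suppose that some option receives less than $\mu(o)$, and let $j$ be the class of the first one. Then the whole budget goes to classes $j$ and above. By (3), at least $p_\theta/3$ of it goes to classes $j+2$ and above, where it carries value at least $L^{j+2}p_\theta/3$. Again by (3), the value that is cut off is at most $\sum_{j'\le j}L^{j'+1}p_\theta/3\le2L^{j+1}p_\theta/3$. Summing over types,

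$$\sum_o\mu'(o)v(o)\ge(1-2/L)\sum_o\mu(o)v(o).\tag{4}$$

On seeing type $\theta$, the algorithm assigns each option $o$ of $\theta$ with probability $\mu'(o)/p_\theta$, and records it as the label. If it assigns nothing, it records a label $\lambda$ with probability proportional to $\Pr[\xi=\lambda\mid h]-\mu'(\lambda)$, where $\mu'(\bot)=0$.

The current type is independent of the past. Thus $o$ is assigned with conditional probability $\mu'(o)$, and the label has the correct conditional distribution. The labels other than $\bot$ therefore form a feasible set, with at most one labeled copy per buyer, and they include all assigned options. Summed over arrivals, the expectation of $\sum_o\mu(o)v(o)$ equals $\mathbb E[v(Q^\circ)]$. The lemma follows from (4), since true values are at least rounded values. ∎

### 3.2 A Canonical Solution with Few Remainders

Call a set $U$ of options *locally feasible* if its total size is at most $1$ and $U_j\cup U_{j+1}$ is independent for every integer $j$. The options in such a set have distinct tickets.

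Number the options. Order sets of options by total size, and break ties by $\sum_{o\in U}2^{\mathrm{number}(o)}$. This is a total order $\prec$. If $B\prec B'$ and $A$ is disjoint from both, then $A\cup B\prec A\cup B'$.

For a set $X$ of tickets, consider the locally feasible sets whose tickets lie in $X$. Let $R(X)$ be their maximum value. Let the *target* $t(X)$ be the largest integer power of $1+1/L$ that is at most $R(X)$, or $0$ if $R(X)=0$. The *canonical solution* $S(X)$ is the $\prec$-first of these sets whose value is at least $t(X)$.

Let $\mathbf X$ contain each ticket $\tau$ independently with probability

$$q_\tau=1-e^{-Lp_\tau}\le Lp_\tau,$$

and write $S=S(\mathbf X)$.

**Lemma 2.** $\mathbb E[v(S)]\ge(1-2/L)\,\mathrm{OPT}_0$.

*Proof.* Let $\mathrm{opt}(X)\le R(X)$ be the maximum value of a feasible set with tickets in $X$. Draw a Poisson number of copies of each buyer, with mean $L$, and let $\mathbf X'$ consist of all tickets of their types. Using only first copies shows that $\mathbb E[\mathrm{opt}(\mathbf X')]\ge(1-e^{-L})\mathrm{OPT}_0$.

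We replace $\mathbf X'$ by $\mathbf X$ one buyer at a time. Fix the tickets of all buyers except $i$. Let $g_0$ be the optimum when $i$ has no ticket, and $g(\tau)$ the optimum when she has only $\tau$. Since $i$ gets at most one option, the optimum is the maximum of $g_0$ and of $g(\tau)$ over her present tickets.

For $y\ge g_0$, let $T$ be the set of her tickets with $g(\tau)>y$. Under $\mathbf X$, the optimum is at most $y$ with probability $\exp(-L\sum_{\tau\in T}p_\tau)$. Under $\mathbf X'$, each type is counted only once in this sum, so the probability is at least as large. Hence $\mathbb E[\mathrm{opt}(\mathbf X)]\ge\mathbb E[\mathrm{opt}(\mathbf X')]$.

Finally, $v(S)\ge t(\mathbf X)\ge(1-1/L)\,\mathrm{opt}(\mathbf X)$, and $e^{-L}\le 1/L$. ∎

The next lemma is the main use of linearity.

**Lemma 3.** *Fix a set $X$ of tickets, a class $j$, and integers $1\le a\le m$. Call $B$ a* remainder *if there is a set $A$ of $a$ options of class $j$ such that $S(X\cup\tau(A))$ is the disjoint union of $A$ and $B$, and has at most $m$ options in classes $j-1,j,j+1$ together. The number of remainders is at most*

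$$\left(2L^3(em/a)^{2D}\right)^a.$$

*Proof.* Choose one witness $A$ for each remainder $B$. Since $A\cup B$ has distinct tickets, $\tau(B)\subseteq X$. Group the remainders by the pair $(u,t)$, where $u=v(A)$ and $t=t(X\cup\tau(A))$.

We first count the groups. The number $u$ is a positive multiple of $L^{j-1}$ below $aL^{j+1}$, so it takes at most $aL^2$ values. Given $u$, put $M=\max\{u,R(X)\}$. We have $R(X\cup\tau(A))\ge M$ and $t\le u+v(B)\le 2M$. Therefore $M/(1+1/L)<t\le2M$. As $(1+1/L)^L\ge2$, this leaves at most $L+1$ values of $t$. So there are at most $2aL^3\le(2L^3)^a$ groups.

Let $B^1\prec\dots\prec B^N$ be one group, with witnesses $A^1,\dots,A^N$. Write $\langle U\rangle$ for the sum of the subspaces of the options in $U$. In the direct sum of two copies of the ambient space, define

$$U_h=\langle A^h\rangle\oplus\langle A^h\rangle,\qquad W_h=\langle B^h_{j-1}\cup B^h_j\rangle\oplus\langle B^h_j\cup B^h_{j+1}\rangle.$$

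Then $\dim U_h\le2Da$ and $\dim W_h\le2D(m-a)$. Local feasibility of $A^h\cup B^h$ gives $U_h\cap W_h=\{0\}$.

Suppose that $U_h\cap W_g=\{0\}$ for some $g<h$. Then $A^h$ and $B^g$ are disjoint, and their union has the following properties.

- It is independent on any two adjacent classes. For the two pairs that contain $j$, this follows from the supposition. On the other pairs, the union agrees with $B^g$.
- It precedes $A^h\cup B^h$. In particular, its total size is at most $1$.
- Its tickets lie in $X\cup\tau(A^h)$.
- Its value is $u+v(B^g)=v(A^g\cup B^g)\ge t$.

This contradicts $S(X\cup\tau(A^h))=A^h\cup B^h$. So Fact 1 applies, and $N\le\binom{2Dm}{2Da}\le(em/a)^{2Da}$. ∎

### 3.3 Hidden Options Are Hard to Predict

Let $\Gamma$ contain each ticket independently with probability $1/L$, independently of $\mathbf X$. Split $S$ into a *hidden* part $H=\{o\in S:\tau(o)\in\Gamma\}$ and a *visible* part $Y=S\setminus H$. For $B$ in the support of $Y$, define

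$$\beta_\tau(B)=\Pr[\tau\in\tau(H)\mid Y=B],\qquad w_j(B)=\sum_{\tau\text{ of class }j}\beta_\tau(B).$$

Put $K=L^{10D+10}$, and say that $B$ *exposes* $\tau$ if $\beta_\tau(B)>Kq_\tau$. Let $H^*$ be the set of hidden options whose tickets are exposed by $Y$.

**Lemma 4.** $\mathbb E[v(H^*)]\le(3\,\mathbb E[v(S)]+4)/L^2$.

*Proof.* Let $m_j=|S_{j-1}|+|S_j|+|S_{j+1}|$. For an integer $a\ge1$, let $\mathcal E_{j,a}$ be the event

$$|H^*_j|=a,\qquad m_j\le L^4a,\qquad w_j(Y)\le L^2a.$$

We claim that $\Pr[\mathcal E_{j,a}]\le L^{-4a}$.

For a set $I$ of $a$ tickets of class $j$, let $\mathcal E_I$ be the set of outcomes $(X,\Gamma)$ in $\mathcal E_{j,a}$ for which $\tau(H_j^*)=I$. Write $q^I=\prod_{\tau\in I}q_\tau$. The event $\mathcal E_I$ implies $I\subseteq\mathbf X$. Conditioned on $I\subseteq\mathbf X$, the set $\mathbf X$ has the unconditional distribution of $\mathbf X\cup I$. Therefore

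$$\Pr[\mathcal E_{j,a}]=\mathbb E\Big[\sum_Iq^I\,\mathbf 1\{(\mathbf X\cup I,\Gamma)\in\mathcal E_I\}\Big].\tag{5}$$

Fix $\mathbf X=X$ and $\Gamma$, and consider a set $I$ that contributes to the sum. In the outcome $(X\cup I,\Gamma)$, put $A=H_j^*$ and $B=S(X\cup I)\setminus A$. Then $B$ is a remainder in the sense of Lemma 3, with $m=L^4a$.

All of $A$ is hidden, so the visible part $Y$ of this outcome is determined by $B$ and $\Gamma$. The set $I$ consists of tickets of class $j$ that this $Y$ exposes. The sum of $q_\tau$ over all such tickets is at most $w_j(Y)/K\le L^2a/K$. Hence the sets $I$ that lead to one given $B$ contribute at most

$$\frac{(L^2a/K)^a}{a!}\le\left(\frac{eL^2}{K}\right)^a.$$

We now multiply by the number of remainders. Using (5), Lemma 3 and $L\ge2e$,

$$\Pr[\mathcal E_{j,a}]\le\left(\frac{2eL^5(eL^4)^{2D}}{K}\right)^a\le\left(\frac{L^{10D+6}}{K}\right)^a=L^{-4a}.$$

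This proves the claim.

By the definition of the events,

$$|H_j^*|\le\frac{m_j}{L^4}+\frac{w_j(Y)}{L^2}+\sum_{a\ge1}a\,\mathbf 1\{\mathcal E_{j,a}\}.$$

Multiply by $L^{j+1}$, sum over the classes, and take expectations. The left side is then at least $\mathbb E[v(H^*)]$. We bound the three terms on the right.

- Since $\sum_jL^{j+1}m_j\le(L^2+L+1)\,v(S)$, the first is at most $2\,\mathbb E[v(S)]/L^2$.
- Since $\mathbb E[w_j(Y)]=\mathbb E|H_j|=\mathbb E|S_j|/L$, the second is at most $\mathbb E[v(S)]/L^2$.
- By the claim, the third is at most $\sum_{j\le1}L^{j+1}\sum_{a\ge1}aL^{-4a}\le2L^2\cdot2L^{-4}=4/L^2$. ∎

### 3.4 Restoring Feasibility

**Lemma 5.** *There is an $L^{11D+12}$-insertable plan $(Q,Q^\circ)$ in which $Q$ is always feasible and*

$$\mathbb E[v(Q^\circ)]\ge\Big(1-\frac{2D+5}{L}\Big)\mathbb E[v(S)]-\frac4L.$$

*Proof.* We first make a plan out of $Y$, and then repair it. Let

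$$Y^\circ=\{o\in Y: Y-o\text{ does not expose }\tau(o)\}.$$

Given $S$, its options are hidden independently, each with probability $1/L$. So for $o\notin B$,

$$\Pr[Y=B+o]=(L-1)\Pr[Y=B,\ o\in H].\tag{6}$$

Summing (6) over the options of a ticket $\tau$ gives $(L-1)\beta_\tau(B)\Pr[Y=B]$. If $B$ does not expose $\tau$, this is at most $L^2Kp_\tau\Pr[Y=B]$. If $B$ exposes $\tau$, the left side of (2) for $(Y,Y^\circ)$ is zero. Thus $(Y,Y^\circ)$ is $L^2K$-insertable. Equation (6) and Lemma 4 also give

$$\mathbb E[v(Y\setminus Y^\circ)]=(L-1)\,\mathbb E[v(H^*)]\le(3\,\mathbb E[v(S)]+4)/L.\tag{7}$$

For the repair, fix an order of all options by decreasing value, and fix a basis of each subspace. For a set $U$ of options, list their basis vectors in this order. Call a vector *redundant* if it lies in the span of the earlier ones. Let $C(U)$ be the set of options in $U$ with no redundant vector. Then $C(U)$ is independent, and it has two further properties.

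*(i) If $U$ is locally feasible, then $v(U\setminus C(U))\le(2D/L)\,v(U)$.* Since $U_j\cup U_{j+1}$ is independent, classes $j$ and above contain at most $D\sum_{j'\ge j+2}|U_{j'}|$ redundant vectors. The lost value is therefore at most

$$\sum_jL^{j+1}D\sum_{j'\ge j+2}|U_{j'}|\le2D\sum_{j'}L^{j'-1}|U_{j'}|\le\frac{2D}{L}v(U).$$

*(ii) If $o\notin U$, then $C(U+o)-o$ is a subset of $C(U)$ that misses at most $D$ of its options.* Indeed, when $o$ is added, redundant vectors stay redundant, and their total number grows by at most $D$.

Obtain $Q$ from $C(Y)$ by deleting each option independently with probability $1/L$, and put $Q^\circ=Q\cap Y^\circ$. The set $Q$ is independent and contained in $S$, so it is feasible.

Let $U$ be in the support of $Y$, and let $o\notin U\cup B$. If $Q=B+o$ is possible given $Y=U+o$, then by (ii) the outcome $Q=B$ is possible given $Y=U$, and it requires at most $D$ more deletions. Hence

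$$\Pr[Q=B+o\mid Y=U+o]\le L^D\Pr[Q=B\mid Y=U].$$

Multiply by $\Pr[Y=U+o,\ o\in Y^\circ]$, and sum over $U$ and over the options $o$ of a ticket $\tau$. By the insertability of $(Y,Y^\circ)$, the left side of (2) for $(Q,Q^\circ)$ is at most

$$L^{D+2}Kp_\tau\sum_U\Pr[Y=U]\Pr[Q=B\mid Y=U]=L^{11D+12}\,p_\tau\Pr[Q=B].$$

It remains to add up the losses from $S$ to $Q^\circ$. Hiding and the final deletions each cost at most $\mathbb E[v(S)]/L$. The repair costs at most $(2D/L)\,\mathbb E[v(S)]$ by (i). The restriction to $Y^\circ$ costs at most the amount in (7). ∎

### 3.5 Putting it All Together

*Proof of Theorem 1.* Let $k=L^{11d+24}=L^{11D+13}$. We mix two algorithms.

The first applies Lemma 1 to the plan of Lemma 5. By Lemma 2, its expected value is at least

$$\Big(1-\frac{2D+9}{L}\Big)\mathrm{OPT}_0-\frac4L.$$

The second collects the large values. It considers only the first $L$ copies of each buyer. It gives the first such copy with a value of at least $L^2$ her best alternative, and then stops.

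Let $\rho=\sum_i\Pr[M_i\ge L^2]$. Every alternative is feasible on its own, so Markov's inequality gives

$$1-e^{-\rho}\le\Pr[\max_iM_i\ge L^2]\le L^{-2}.$$

Hence $\rho\le2/L^2$. Each considered copy is reached with probability at least $1-L\rho\ge1-2/L$, independently of her own values. The second algorithm therefore has expected value at least $(1-2/L)L\Lambda$.

Run the second algorithm with probability $1/L$, and the first otherwise. By (1), the expected value is at least

$$\Big(1-\frac{2D+10}{L}\Big)(\mathrm{OPT}_0+\Lambda)-\frac4L\ \ge\ 1-\frac{2D+16}{L}\ \ge\ 1-\varepsilon.\qquad∎$$

## 4 General Matroids

From now on, every buyer has a single alternative. We show that no polynomial bound holds without representability.

**Theorem 2.** *For every integer $t\ge2$ and every $\varepsilon<1/(288t+148)$, the $(1-\varepsilon)$-competition complexity of intersections of three matroids exceeds $2^{t/2}/10$. This holds for values in $\{0,1\}$ and for every arrival order.*

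Lemma 6 reduces the theorem to the construction of a set system, and Lemma 7 supplies the matroids for it.

An *$(N,W)$-twin system* is a constraint on buyers $a_1,\dots,a_N,b_1,\dots,b_N$ and some further buyers, called *fillers*, with two properties:

1. A feasible set contains at most one $a_j$, at most one $b_j$, and at most $W$ fillers.
2. There is a feasible set consisting of $a_j$, $b_l$ and $W$ fillers if and only if $j=l$.

**Lemma 6.** *If a class contains an $(N,W)$-twin system with $N\ge4$, and $\varepsilon<1/(2W+4)$, then its $(1-\varepsilon)$-competition complexity exceeds $\sqrt N/10$.*

*Proof.* Give each filler value $1$. Every other buyer is *active*, with value $1$, with probability $p=N^{-1/2}$, and has value $0$ otherwise. The prophet always gets $W$. She gets one more if some buyer is active, and another one if both $a_j$ and $b_j$ are active for some $j$. Thus

$$W+2\ge\mathrm{OPT}\ge W+(1-e^{-2\sqrt N})+(1-e^{-1})\ge W+1.6.$$

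To get more than $W+1$, an online algorithm must accept a non-filler and afterwards meet an active copy of her twin. In any order, this has probability at most $kp$. For $k\le\sqrt N/10$, its expected value is therefore at most $W+1.1\le\mathrm{OPT}-1/2<(1-\varepsilon)\mathrm{OPT}$. ∎

**Lemma 7.** *Let $u,h,r$ be positive integers with $r\ge u+2h$. Let $\mathcal H$ be a family of subsets of a finite set, and let $f(Z)$ be the number of members of $\mathcal H$ that contain $Z$. Suppose that $f(Z)\le h$ whenever $|Z|>u$. Call $Z$* overfull *if $|Z|>u$ and $|Z|+f(Z)>r$. Then the sets with no overfull subset are the independent sets of a matroid.*

*Proof.* We verify circuit elimination. Let $C,C'$ be distinct minimal overfull sets with a common element $x$. The function $g(Z)=|Z|+f(Z)$ is supermodular, and $C\cap C'$ is not overfull.

If $|C\cap C'|>u$, then $g(C\cap C')\le r$, and so $g(C\cup C')\ge2(r+1)-r=r+2$. Otherwise we use $|C|,|C'|\ge r+1-h$ to get

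$$g(C\cup C')\ge|C\cup C'|\ge2(r+1-h)-u\ge r+2.$$

Deleting $x$ from $C\cup C'$ lowers $g$ by at most one, and leaves at least $|C|>u$ elements. The resulting set is overfull. ∎

We also use *sparse paving matroids*. If any two members of a family of $r$-sets share at most $r-2$ elements, then the sets of size at most $r$ outside the family are the independent sets of a matroid.

*Proof of Theorem 2.* Put $N=2^t$, $h=2t+1$ and $\ell=12h$. We construct an $(N,6\ell)$-twin system from three matroids. Since $12\ell+4=288t+148$, Lemma 6 then gives the theorem.

*A coloring and a code.* Choose $\chi:[N]^2\to\{1,2\}$ with no monochromatic $h\times h$ submatrix. Such a coloring exists, because a random one has at most $N^{2h}2^{1-h^2}=2^{1-h}<1$ such submatrices in expectation.

Choose *codewords* $\sigma^1,\dots,\sigma^N\in\{0,1\}^\ell$, any two of which agree in fewer than $3\ell/4=9h$ positions. They can be chosen greedily. Indeed, by Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}<1/N$ fraction of all strings.

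Let $G=[\ell]\times\{0,1\}$, and represent a string $\sigma$ by the set $T_\sigma=\{(s,\sigma_s):s\in[\ell]\}\subseteq G$.

*Two matroids that compare an index with a codeword.* For $c\in\{1,2\}$, consider the following subsets of $G\cup\{z_1,\dots,z_N\}$:

$$H^c_l=T_{\sigma^l}\cup\{z_j: j\ne l,\ \chi(l,j)=c\},\qquad l\in[N].$$

A set contained in $h$ of them has fewer than $9h$ elements of $G$, and fewer than $h$ elements $z_j$. So Lemma 7 applies with $u=10h$ and $r=\ell+1$, and gives a matroid $\mathcal N_c$. We claim that

$$T_{\sigma^l}+z_j\text{ is independent in both }\mathcal N_1\text{ and }\mathcal N_2\iff j=l.\tag{8}$$

If $j\ne l$, this set has $r$ elements and lies in $H_l^{\chi(l,j)}$, so it is overfull in one of the two matroids.

For $j=l$, take $Z\subseteq T_{\sigma^l}+z_l$ with $|Z|>10h$. It has at least $10h$ elements of $T_{\sigma^l}$, so it lies in no $H^c_{l'}$ with $l'\ne l$. If $z_l\in Z$, then $f(Z)=0$. If not, then $|Z|\le\ell$ and $f(Z)=1$. In neither case is $Z$ overfull, which proves (8).

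*Two matroids that recognize codewords.* For $c\in\{1,2\}$, consider the sets $T_\sigma$ such that $\sigma$ is not a codeword and its number of ones is congruent to $c$ modulo $2$. Any two of them share at most $\ell-2$ elements. Let $\mathcal P_c$ be the sparse paving matroid on $G$ that they define. Then $T_\sigma$ is independent in both $\mathcal P_1$ and $\mathcal P_2$ exactly when $\sigma$ is a codeword.

*The three matroids.* The fillers are six disjoint copies $G_1,\dots,G_6$ of $G$. Let $\mathcal B$ be the partition matroid on $G$ that allows at most one of $(s,0),(s,1)$ for each $s$. Below, the buyers $a_j$ or $b_j$ play the role of $z_j$.

- $\mathcal M_1$ is the direct sum of $\mathcal N_1$ on $G_1\cup\{a_j\}_j$, of $\mathcal N_1$ on $G_2\cup\{b_j\}_j$, of $\mathcal P_1$ on $G_3$, and of $\mathcal B$ on each of $G_4,G_5,G_6$.
- $\mathcal M_2$ is the direct sum of $\mathcal N_2$ on $G_4\cup\{a_j\}_j$, of $\mathcal N_2$ on $G_5\cup\{b_j\}_j$, of $\mathcal P_2$ on $G_6$, and of $\mathcal B$ on each of $G_1,G_2,G_3$.
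- $\mathcal M_3$ is a partition matroid with unit capacities. Its parts are $\{a_j\}_j$, $\{b_j\}_j$, and the pairs formed by $(s,1)\in G_i$ and $(s,0)\in G_{i+1}$, with $i$ taken cyclically.

A common independent set has at most one $a_j$, at most one $b_j$, and at most $\ell$ fillers from each copy of $G$. If it has $6\ell$ fillers, they represent a string in each copy. By $\mathcal M_3$, a one in any copy forces a one in the same position of the next copy, so all six strings are equal. By $\mathcal P_1$ and $\mathcal P_2$, the common string is a codeword $\sigma^l$. By (8), only $a_l$ and $b_l$ can accompany it.

Conversely, the six copies of $T_{\sigma^l}$ together with $a_l$ and $b_l$ are independent in all three matroids. So we have an $(N,6\ell)$-twin system. ∎

## 5 Further Lower Bounds

We first show that the exponent in Theorem 1 has the right order.

**Proposition 1.** *For $d\ge3$ and $\varepsilon\le1/(4d)$, the $(1-\varepsilon)$-competition complexity of $d$-linear constraints exceeds $\frac1{10}\lfloor1/(2d\varepsilon)\rfloor^{(d-1)/2}$, even when all sizes are zero.*

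*Proof.* Put $r=\lfloor1/(2d\varepsilon)\rfloor\ge2$. We describe an auction in which each buyer needs at most $d$ units. For each $g\in[d-1]$ and $x\in[r]$, there are a left item $(g,x)$ and a right item $(g,x)$, with one unit each. For each $g$ there is also a group item with $r-1$ units.

Filler $(g,x)$ needs both items $(g,x)$ and one unit of group item $g$. For $j\in[r]^{d-1}$, buyer $a_j$ needs all left items $(g,j_g)$, and a single-unit item shared by all the $a$'s. Buyer $b_j$ is defined in the same way on the right.

A feasible set has at most $W=(d-1)(r-1)$ fillers. If it has exactly $W$, one index remains free in each group, and it is the same on both sides. So this is an $(r^{d-1},W)$-twin system. Since $2W+4<2dr\le1/\varepsilon$, Lemma 6 applies. ∎

In a *matroid parity* constraint, the buyers own disjoint pairs of elements of a matroid, and a set of buyers is feasible if the union of their pairs is independent.

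**Proposition 2.** *For $\varepsilon<1/4$, the $(1-\varepsilon)$-competition complexity is unbounded for two knapsack constraints, and also for matroid parity in arbitrary matroids.*

*Proof.* By Lemma 6, it suffices to find $(N,0)$-twin systems for all $N\ge4$.

For two knapsacks of unit capacity, choose distinct $x_1,\dots,x_N\in(1/2,1)$. Give $a_j$ the sizes $(x_j,1-x_j)$, and give $b_j$ the sizes $(1-x_j,x_j)$. Two buyers fit together exactly when they are twins.

For matroid parity, give the $2N$ buyers disjoint pairs, and consider all unions of two pairs whose owners are not twins. Any two such unions share at most two elements, so they define a sparse paving matroid of rank $4$. Again, the only feasible sets with more than one buyer are the pairs of twins. ∎
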